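# When Sampling Does Compromise Accuracy: The Complexity of Sampling Counting Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampling counting query asks for one random bit whose mean is within $\alpha$ of the population frequency of a property. Fish, Reyzin, and Rubinstein introduced these queries so that an adaptive analyst could be served by examining a single data point. We determine, up to logarithmic factors, how much data $k\ge\alpha^{-8}$ such queries require, and how that amount depends on speed. The sample complexity is $\tilde\Theta(\sqrt{k/\alpha})$, below the best previous bound of $\tilde O(\sqrt k/\alpha)$. A constant number of query evaluations per round suffices to attain it *on average*. If every round is instead limited to $\ell\le1/\alpha$ evaluations, the sample complexity becomes $\tilde\Theta(\sqrt{k/\ell}/\alpha)$. Our main tool is a cheap way to measure overfitting: we overfit a few hidden points on purpose and extrapolate from them.

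**Keywords:** adaptive data analysis, sampling counting queries, time–sample trade-offs

## 1. Introduction

An analyst who chooses each question after seeing earlier answers can steer toward the accidents of a dataset. Adaptive data analysis studies mechanisms that keep their answers faithful to the population despite this feedback (Dwork et al., 2015; Hardt and Ullman, 2014). When the questions are numerous, such a mechanism should also be fast.

Fish, Reyzin, and Rubinstein (2020) showed that subsampling speeds up the standard mechanism for statistical queries without raising its sample complexity. They then considered the extreme case of one data point per query. Their *sampling counting query* (SCQ) names a property $q$ and receives a bit that should behave like $q$ at a fresh random point, up to bias $\alpha$. They answered $k$ SCQs with $\tilde O(\sqrt k/\alpha^2)$ samples and gave no sample lower bound.

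We ask whether speed is still free at this extreme: **does a mechanism that examines very few points per SCQ need more data than one that may examine them all?** It does if the limit applies to every round. It does not if the limit applies on average.

| query evaluations allowed | Fish et al. | best previous upper bound | this work |
|---|---|---|---|
| $O(1)$ in every round | $\tilde O(\sqrt k/\alpha^2)$ | $\tilde O(\sqrt k/\alpha)$ | $\Omega(\sqrt k/\alpha)$ |
| $\ell\le 1/\alpha$ in every round | $\tilde O(\sqrt k/\alpha^2)$ | $\tilde O(\sqrt k/\alpha)$ | $\tilde\Theta(\sqrt{k/\ell}/\alpha)$ |
| $O(1)$ per round on average | $\tilde O(\sqrt k/\alpha^2)$ | $\tilde O(\sqrt k/\alpha)$ | $\tilde\Theta(\sqrt{k/\alpha})$ |
| unlimited | $\tilde O(\sqrt k/\alpha^2)$ | $\tilde O(\sqrt k/\alpha)$ | $\tilde\Theta(\sqrt{k/\alpha})$ |

*Table 1: Sample complexity of $k\ge\alpha^{-8}$ adaptive SCQs with bias $\alpha$ and failure probability $1/k$. Tildes hide powers of $\log k$.*

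### 1.1 Motivation and Results

Table 1 collects our results. The upper bounds are Theorems 6 and 8, and the lower bounds are Theorems 9 and 10. We have not optimized the logarithmic factors or the exponent $8$, and we do not claim tight bounds for smaller $k$.

Answering each query at a uniformly random one of $n$ sample points incurs bias about $\epsilon=\sqrt k/n$. To do better, a mechanism can look for biased queries and correct them. The obstacle is time: comparing the sample with a holdout takes $1/\alpha^2$ evaluations per query.

We avoid this cost with *canaries*, a few secret points that are sampled much more often than the others (Section 3). The analyst overfits a canary roughly in proportion to its weight. Polynomial interpolation in the weight then expresses the bias of the ordinary points as a signed sum over a small secret set, with coefficients of total size only $\tilde O(\epsilon)$. Hence $\tilde O(\epsilon^2/\alpha^2)$ evaluations detect a bias of $\alpha$, which gives the trade-off of Section 5.

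An SCQ only has to be right in expectation, so a bias $b$ only has to be caught with probability about $b$. A random walk does this at expected cost $\tilde O(\epsilon^2/\alpha)$ (Section 4). That cost is constant when $n\approx\sqrt{k/\alpha}$, which is also the limit for mechanisms with unlimited time.

For the lower bound under a per-round limit, the analyst plants a faint signal in one otherwise random query. The expected answer is a low-degree polynomial in the strength of the signal, so the mechanism cannot react to it sharply enough (Section 6).

### 1.2 Previous Work

The bound of Fish et al. (2020) builds on the transfer theorem of Bassily et al. (2016). Blanc (2023) showed that subsampling generalizes without added noise, and his results give $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples for SCQs with one evaluation per round. Our Lemma 2 is a high-probability variant of his leave-many-out argument.

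Gribelyuk et al. (2026) recently obtained $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples even for numerical answers, where this is nearly optimal. Rounding their answers gives the same bound for SCQs. We take from them the idea of reweighting the sample after each detected error and bounding the number of errors by a quadratic potential. That idea is related to private multiplicative weights (Hardt and Rothblum, 2010). Their error detector compares entire blocks of data. Our contributions are the canary detector, its amortized implementation, and the matching lower bounds.

Other ingredients have familiar origins. Woodworth et al. (2018) replace a holdout when it detects overfitting. Canaries are used to audit memorization (Carlini et al., 2019). Our interpolation is a form of Richardson extrapolation, akin to moment matching (Wu and Yang, 2016). Our exposure estimates resemble individual privacy accounting (Feldman and Zrnic, 2021), and our random walk is in the spirit of Bernoulli factories (Nacu and Peres, 2005). The lower bounds draw on fingerprinting (Hardt and Ullman, 2014; Steinke and Ullman, 2015) and on padding (Bun, Ullman, and Vadhan, 2014).

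## 2. Model and Preliminaries

### 2.1 Sampling Counting Queries

A mechanism receives $n$ independent points from an unknown distribution $D$ on a finite set $X$. In round $t\le k$, an analyst who knows $D$ and the earlier answers submits $q_t:X\to\{0,1\}$. The mechanism returns $a_t\in\{0,1\}$. We write $D[g]$ and $S[g]$ for the mean of $g$ under $D$ and on a sample $S$.

**Definition 1** (Fish et al., 2020). Let $\bar a_t$ be the probability that $a_t=1$, given the data, the entire past and $q_t$. A mechanism is *$(\alpha,\beta)$-accurate* if, for every $X$, $D$ and analyst,
$$\Pr\Big[\max_t|\bar a_t-D[q_t]|\le\alpha\Big]\ge1-\beta .$$

Queries are supplied as oracles, which the mechanism may keep. An *evaluation* is one call to one of these oracles. A mechanism is *$\ell$-capped* if it makes at most $\ell$ evaluations in every round.

### 2.2 Conventions and Concentration

Throughout, $\alpha$ is below a sufficiently small constant and $k\ge\alpha^{-8}$. Put
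$$\eta=\alpha/50,\qquad L=\lceil C\log k\rceil,\qquad K=Lk,$$
where $C$ is a sufficiently large constant. Within proofs, implicit constants do not depend on $C$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(kL)^{O(1)}e^{-\Omega(L)}$. We take union bounds over polynomially many such events without comment. For large $C$, the total failure probability is below $1/k$.

We use the Hoeffding and Bernstein inequalities, which remain valid without replacement (Hoeffding, 1963). We also use two standard martingale bounds (Freedman, 1975). Each fails with probability at most $2e^{-L}$.

* If martingale differences are bounded by $b$, then on the event that their conditional variances sum to at most a fixed $v$, their sum is $O(\sqrt{vL}+bL)$ in absolute value.
* For adapted variables in $[0,b]$, their sum and the sum of their conditional means are each at most twice the other, plus $O(bL)$.

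## 3. Measuring Overfitting with Canaries

Both of our mechanisms are built from the components in this section.

### 3.1 The Coin

Fix $\epsilon\in[\eta,\sqrt\eta]$ and let $m=\lceil L\sqrt K/\epsilon\rceil$. Every data point $x_i$ has a fixed weight $w_i\ge0$, chosen independently of the data. The *main block* $S$ consists of $m$ points of weight $1$.

A *flip* takes a query $q$ and a correction $h:X\to[-\frac12,\frac12]$. It secretly draws an index $i$ with probability proportional to $w_i(1-h(x_i))$, and returns $q(x_i)$, negated with probability $\eta$. Thus it returns $a$ with probability
$$P(a)=\frac{\sum_iw_i(1-h(x_i))R(a|x_i)}{\sum_iw_i(1-h(x_i))},\qquad R(a|x)=\eta+(1-2\eta)\mathbf 1[q(x)=a].$$
With no other points and $h=0$, this is the mechanism of Fish et al. We call that case the *plain coin*.

A *driver* is a randomized procedure that knows $D$, makes at most $K$ adaptive flips, and learns about $S$ only from their outcomes. It may inspect all other points and weights.

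**Lemma 2.** *If a driver outputs $g:X\to[-1,1]$, then w.h.p.*
$$|S[g]-D[g]|\le\epsilon\sqrt{S[g^2]}+\epsilon^2 .$$

The proof is in Appendix A. In particular, the plain coin with $\epsilon=\eta$ is $(\alpha,1/k)$-accurate. For the rest of this section, assume
$$\eta\le\epsilon\le\sqrt\eta/L^4. \tag{1}$$

### 3.2 Panels

The bias of $S$ is the difference between the behavior of points of weight $1$ and points of weight $0$. We recover it from larger weights, using small coefficients.

**Lemma 3.** *For every $A\ge1$ there is a function $c_A$ supported on $\{Ab^2:b=0,\dots,L\}$ such that $\sum_z|c_A(z)|\le8/A$ and, for every polynomial $F$ of degree at most $L$,*
$$F(1)-F(0)=\sum_zc_A(z)F(z).$$

**Proof.** For $b\ge1$, let $c_A(Ab^2)$ be the value at $1$ of the Lagrange basis polynomial of the node $Ab^2$. Let $c_A(0)=-\sum_{b\ge1}c_A(Ab^2)$. The identity is Lagrange interpolation applied to $F-F(0)$. Moreover,
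$$|c_A(Ab^2)|\le\frac1{Ab^2}\prod_{\substack{1\le j\le L\\ j\ne b}}\frac{j^2}{|j^2-b^2|}=\frac1{Ab^2}\cdot\frac{2(L!)^2}{(L-b)!\,(L+b)!}\le\frac2{Ab^2},$$
and $\sum_b b^{-2}<2$. ∎

Let $Z$ consist of the numbers $Ab^2$, where $A\in[1,1/\epsilon]$ is a power of two and $b\in\{0,\dots,L\}$. Then $0,1\in Z$ and $|Z|\le L^2$. Besides $S$, we use:

* $M=\lceil4\epsilon^2/\eta^2\rceil+1$ *panels* of $N=\lceil L^5/\eta^2\rceil$ points each, whose weights are secret, independent and uniform in $Z$;
* a *reserve* of $m$ points of weight $0$, each read at most once.

The panels have total weight at most $MNL^2/\epsilon=O(L^7\epsilon/\eta^4)$. By (1) and $k\ge\alpha^{-8}$, this is at most $\eta m/2$. In particular $MN\le m$, so $n\le3m$.

Interpolation fails at weights so large that the analyst can identify the point. The safe range depends on the point, because a query with a rare outcome exposes the points that produce that outcome. We estimate this exposure by *auditing* each flip independently with probability $\rho=L/(\eta K)$. An audit of flip $s$ computes the mean $\hat R_s(a)$ of $R_s(a|\cdot)$ on $\lceil L/\eta\rceil$ unread reserve points. Define
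$$\hat V(x)=K+\frac1\rho\sum_{s\text{ audited}}\ \sum_{a\in\{0,1\}}\frac{R_s(a|x)}{\hat R_s(a)}.$$
Let $A(x)$ be the largest power of two not exceeding $\max\{1,\ m/(L^3\hat V(x)^{1/2})\}$. Note that $A(x)\le1/\epsilon$.

For a panel $(x_i,w_i)_{i\le N}$, write $\langle v_i\rangle=\frac{|Z|}N\sum_{i\le N}v_i$.

**Proposition 4.** *Fix a panel. Suppose a driver performs audits, never inspects the points or weights of this panel, and outputs $g:X\to[-1,1]$. Let $A(\cdot)$ be computed from all of its audits. Then w.h.p.:*

1. $\big|\langle\mathbf 1[w_i=0]\,g(x_i)\rangle-D[g]\big|\le\eta/10$.
2. $\big|\langle c_{A(x_i)}(w_i)\,g(x_i)\rangle-(S[g]-D[g])\big|\le\eta/3$.
3. $\langle|c_{A(x_i)}(w_i)|\rangle=O(L^2\epsilon)$.

The proof is in Appendix B. An ordinary holdout would also estimate the bias, as in part 2. Part 3 is what makes our estimate cheap.

### 3.3 Correcting the Coin

For a query $q$, let $\mathcal F(q)=\{\pm q,\pm(1-q)\}$. For $f\in\mathcal F(q)$, define the error of the corrected sample and its panel estimate by
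$$\operatorname{err}(f)=S[(1-h)f]-D[f],\qquad\widehat{\operatorname{err}}(f)=\sum_{i\le N}\lambda_if(x_i),$$
where
$$\lambda_i=\frac{|Z|}N\Big((1-h(x_i))\,c_{A(x_i)}(w_i)-h(x_i)\mathbf 1[w_i=0]\Big).$$

Put $\Lambda=L^3\epsilon$ and suppose $\|\lambda\|_1\le\Lambda$. A *reading* of $f$ picks $i$ with probability $|\lambda_i|/\Lambda$ and returns $\operatorname{sign}(\lambda_i)f(x_i)$. With the remaining probability it returns $0$. A reading costs at most one evaluation, lies in $[-1,1]$, and has mean $\widehat{\operatorname{err}}(f)/\Lambda$.

> **Algorithm 1: Corrected coin**
>
> Start with $h=0$ and the first panel. For each query $q$:
>
> 1. If $\|\lambda\|_1>\Lambda$ for the current panel, give up (answer $0$ from now on).
> 2. Answer by an *answering rule*, which may raise an *alarm* on one $f\in\mathcal F(q)$.
> 3. After an alarm, set $h\leftarrow h+\eta f$ and move to the next panel. Give up if none is left.
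> 4. Perform the audits of this round's flips. Give up instead if the total number of audits would exceed $2L/\eta$.

The correction always satisfies $|h|\le M\eta\le\frac12$. We store $h$ on $S$ and on the panels, and $\hat V$ on the panels. Over the whole interaction, this *maintenance* takes
$$O\big(Mm+(L/\eta)(MN+L/\eta)\big)=O(Mm) \tag{2}$$
evaluations.

Call an answering rule *admissible* if it has the following properties.

* It accesses $S$ and the later panels only through flips, and w.h.p. it makes at most $K$ flips in total.
* Until it raises an alarm, its flips and answers are those of a rule that never inspects the current panel.
* W.h.p., every alarm has $\widehat{\operatorname{err}}(f)\ge2\eta$.

For the current query, write
$$\mu_a=\Pr_{x\sim D}[q(x)=a],\qquad\hat\mu_a=\langle\mathbf 1[w_i=0,\ q(x_i)=a]\rangle,\qquad E=\max_{f\in\mathcal F(q)}\widehat{\operatorname{err}}(f).$$

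**Lemma 5.** *With an admissible rule, w.h.p. Algorithm 1 never gives up, and for every query and both $a\in\{0,1\}$,*
$$|\hat\mu_a-\mu_a|\le\eta,\qquad|P(a)-\mu_a|\le2E+5\eta,\qquad P(a)\le4\mu_a+11\eta .$$

**Proof.** The analyst and the mechanism, stopped after $K$ flips, form a driver. So Lemma 2 applies to the functions they produce, and w.h.p. there are at most $2\rho K=2L/\eta$ audits.

*The estimates are accurate.* Fix a panel $j$. Modify the mechanism so that, once panel $j$ is current, it skips step 1 and uses the rule that never inspects that panel. Proposition 4 applies to the modified run, stopped upon the arrival of any given query. The two runs agree upon the arrival of every query for which panel $j$ is current in the real run. We may therefore use the conclusions of Proposition 4 in every real round.

Part 1 gives the bound on $\hat\mu_a$. Part 2 with $g=\frac23(1-h)f$ and part 1 with $g=hf$ give
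$$|\widehat{\operatorname{err}}(f)-\operatorname{err}(f)|\le\eta. \tag{3}$$

*Alarms are few.* By (3), every alarm has $\operatorname{err}(f)\ge\eta$, that is, $S[hf]\le S[f]-D[f]-\eta$. Hence
$$S[(h+\eta f)^2]\le S[h^2]+2\eta(S[f]-D[f])-\eta^2.$$
Summing over the first $j$ alarms and applying Lemma 2 to the resulting $h$ gives
$$S[h^2]+j\eta^2\le2(S[h]-D[h])\le\tfrac12S[h^2]+4\epsilon^2.$$
Thus $j\le4\epsilon^2/\eta^2<M$ and $S[h^2]\le8\epsilon^2$. Lemma 2 now gives $D[|h|]=O(\epsilon)$. By parts 1 and 3 of Proposition 4, $\|\lambda\|_1=O(L^2\epsilon)\le\Lambda$. So the algorithm does not give up.

*The coin.* Let $e_a=\operatorname{err}(\mathbf 1[q=a])$. Before the random negation, a flip equals $a$ with probability
$$p_a=\frac{\mu_a+e_a+\zeta_a}{1+e_0+e_1+\zeta_0+\zeta_1},$$
where $\zeta_a\in[0,\eta]$ is the contribution of the panels. The denominator is at least $S[1-h]\ge\frac12$. By (3),
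$$|p_a-\mu_a|\le2\,|(e_1+\zeta_1)\mu_0-(e_0+\zeta_0)\mu_1|\le2E+4\eta .$$
Next, let $s=S[\mathbf 1[q=a]]$. Lemma 2 gives $s\le\mu_a+s/4+2\epsilon^2$, so $p_a\le3s+2\eta\le4\mu_a+10\eta$. Finally, $|P(a)-p_a|\le\eta$. ∎

## 4. Answering with Constant Average Cost

**Theorem 6.** *There is a mechanism for $k$ SCQs such that:*

1. *It makes $O(k)$ evaluations in total, in expectation.*
2. *It is $(\alpha,1/k)$-accurate with $n=O(\sqrt{k/\alpha}\,\log^{11/2}k)$.*

The mechanism relies on a *probe*, which does nothing with probability $1-64\Lambda$. Otherwise it picks $f\in\mathcal F(q)$ uniformly and runs a $\pm1$ random walk from $1$ until it reaches $0$ or $H=\lceil2L\Lambda/\eta\rceil$. Each step takes a new reading $\xi$ of $f$ and moves up with probability $\frac12+\frac14(\xi-3\eta/\Lambda)$. The probe *fires on $f$* if the walk reaches $H$. These probabilities lie in $[0,1]$ by (1).

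**Lemma 7.** *A probe makes $O(1)$ evaluations in expectation and fires with probability $\pi\ge8(E-3\eta)$. It fires on some $f$ with $\widehat{\operatorname{err}}(f)\le2\eta$ with probability at most $e^{-L}$.*

**Proof.** The walk has drift $d=(\widehat{\operatorname{err}}(f)-3\eta)/(2\Lambda)$. For $d\ne0$, it reaches $H$ with probability $p=(1-r)/(1-r^H)$, where $r=(1-d)/(1+d)$. If $d>0$, then $p\ge1-r\ge d$, which gives the bound on $\pi$. If $d\le-\eta/(2\Lambda)$, then $p\le r^{-(H-1)}\le e^{-2|d|(H-1)}\le e^{-L}$.

The expected length of the walk is at most $3H$. Indeed, for $d\ne0$ it equals $(Hp-1)/d$. This is at most $H$ when $d\le-1/H$. It is at most $3H$ when $d\ge1/H$, since then $p\le2d/(1-e^{-2})$. When $|d|<1/H$, each completed path is at most $(1+|d|)^H\le e$ times as likely as under the symmetric walk, whose expected length is $H-1$.

The expected cost of a probe is therefore $O(\Lambda H)=O(L^7\epsilon^2/\eta)=O(1)$. ∎

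A rare answer may need to be corrected on a large fraction of the occasions when it appears. We therefore keep probing until the answer repeats.

> **Algorithm 2: Answering by a race**
>
> *Race.* Flip the coin to get $a$. Then alternate a probe and a flip, starting with a probe. Stop when a probe fires, or when a flip equals $a$. In the second case the race *returns* $a$.
>
> 1. Run a race. If it returns a bit, answer with that bit.
> 2. Otherwise raise an alarm on the $f$ that fired. Run $\lceil L/\eta^2\rceil$ more races with the same $q$, $h$ and $\lambda$. Let $\hat Q_a$ be the fraction that return $a$.
> 3. Put $\hat d_a=\max\{0,\hat\mu_a-\hat Q_a\}$. Answer $1$ with probability $b=\hat d_1/(\hat d_0+\hat d_1)$, where $0/0=0$.

**Proof of Theorem 6.** Set $\epsilon=\sqrt\eta/L^4$. If this is below $\eta$, the plain coin already meets both bounds. Otherwise run Algorithm 1 with Algorithm 2 as its rule. The sample size $3m$ is as claimed.

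*Cost.* There are at most $k+M\lceil L/\eta^2\rceil\le2k$ races. Given its first flip $a$, the number $\tau$ of probes in a race is dominated by a geometric variable with parameter $P(a)$. Hence $\mathbb E\tau\le\sum_aP(a)/P(a)=2$. A race has at most $1+\tau$ flips, so by Lemma 7 its expected cost is $O(1)$. By (2), maintenance costs $O(\sqrt k/\eta^{3/2})=O(k)$.

*Admissibility.* Let $s=\eta/2$. Since $P(a)\ge\eta$, conditionally on the past,
$$\mathbb E(1-s)^{-\tau}\le\sum_a\frac{P(a)^2}{P(a)-s}\le1+4s.$$
So the total number of flips exceeds $12k\le K$ with probability at most $(1+4s)^{2k}(1-s)^{10k}\le e^{-\eta k}$. Until a probe fires, the rule agrees with the one that omits all probes. Lemma 7 gives the condition on alarms.

*Accuracy.* Fix a state and a query satisfying the conclusions of Lemma 5. A race returns $a$ with probability
$$Q_a=P(a)\cdot\frac{(1-\pi)P(a)}{\pi+(1-\pi)P(a)}\le\frac{P(a)^2}{P(a)+\pi}.$$
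We claim that $Q_a\le\mu_a+11\eta$. Let $x=P(a)-\mu_a-11\eta$. The claim is immediate if $x\le0$. Otherwise, Lemmas 5 and 7 give $x\le2(E-3\eta)\le\pi/4$ and $x\le\frac34P(a)$. Therefore
$$Q_a\le\frac{P(a)^2}{P(a)+4x}\le P(a)-x,$$
which proves the claim.

Let $d_a=\mu_a-Q_a\ge-11\eta$. The probability of an alarm is $d_0+d_1$. Except with probability $O(e^{-L})$ over the additional races, $|\hat Q_a-Q_a|\le\eta$ for both $a$. In that case $|\hat d_a-d_a|\le13\eta$, and so
$$|(d_0+d_1)b-d_1|\le|d_0+d_1-\hat d_0-\hat d_1|+|\hat d_1-d_1|\le39\eta.$$
Thus $\bar a_t=Q_1+(d_0+d_1)\,\mathbb Eb$ is within $40\eta<\alpha$ of $Q_1+d_1=\mu_1$. ∎

## 5. Answering under a Cap

**Theorem 8.** *For every integer $1\le\ell\le1/\alpha$, there is a mechanism for $k$ SCQs such that:*

1. *It is $\ell$-capped.*
2. *It is $(\alpha,1/k)$-accurate with $n=O\big(\frac1\alpha\sqrt{k/\ell}\,\log^{11/2}k\big)$.*

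**Proof.** Set $\epsilon=\eta\sqrt\ell/L^4$. If $\ell<L^8$, the plain coin meets both bounds. Otherwise (1) holds, and we run Algorithm 1 with the following rule.

Estimate each of the four values $\widehat{\operatorname{err}}(f)$ by $\Lambda$ times the mean of $\lfloor\ell/5\rfloor$ readings. If all estimates are below $3\eta$, answer with one flip. Otherwise raise an alarm on an $f$ with the largest estimate, and *answer from the reserve*: return $q$ at a uniformly random unread reserve point.

Each estimate is within $\eta$ of its mean w.h.p., because $\ell\eta^2/\Lambda^2=L^2$. So the rule is admissible, and it makes at most $\ell$ evaluations.

Maintenance is spread over the following rounds. While any is pending, Algorithm 1 pauses. The mechanism then spends $\ell-1$ evaluations per round on maintenance and answers from the reserve. Paused rounds involve no flips and reveal only reserve points, so the proof of Lemma 5 is unaffected.

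By (2) and $M=O(\ell/L^8)$, there are $O(m/L^8+L/\eta)$ paused rounds. Audits and alarms read $O(L^2/\eta^2)$ further reserve points. Hence at least $m/2$ reserve points always remain unread. They are independent of the current query, so w.h.p. every answer from the reserve has bias at most $\eta$.

Consider a round that is not paused. If $E>4\eta$, it is answered from the reserve except with probability $e^{-\Omega(L)}$. If $E\le4\eta$, it is answered from the reserve or by a flip, and the flip has bias at most $13\eta$ by Lemma 5. In both cases $|\bar a_t-D[q_t]|\le\alpha$. ∎

## 6. Lower Bounds

We first show that Theorem 8 is tight up to logarithmic factors. For constant $\ell$, the bound below is $\Omega(\sqrt k/\alpha)$.

**Theorem 9.** *Let $1\le\ell\le1/\alpha$. Every $\ell$-capped, $(\alpha,\alpha)$-accurate mechanism for $k$ SCQs has*
$$n=\Omega\left(\frac{\sqrt k}{\alpha\sqrt{\ell\cdot\min\{\ell,\log(1/\alpha)\}}}\right).$$

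**Proof.** Write queries and answers as $\pm1$-valued, and let $D$ be uniform on $\lceil n/\alpha\rceil$ points. Accuracy implies $|\mathbb E(a_t-D[q_t])|\le4\alpha$ for every analyst and every $t$.

We may assume that the mechanism evaluates queries only on the set $U$ of its sample points. To see this, tag each support point with a random key from $\lceil k\ell/\alpha\rceil$ possibilities, and let queries equal $-1$ off the support. The mechanism hits an unseen support point with probability at most $\alpha$. Replacing all evaluations outside $U$ by $-1$ therefore leaves
$$|\mathbb E(a_t-D[q_t])|\le6\alpha. \tag{4}$$

From now on, $\mathbb E$ refers to the analyst whose values $q_t(x)$ are all independent uniform signs. Let $J=\lceil\log_2(1/\alpha)\rceil$ and $\tau=\alpha\sqrt{\ell\min\{\ell,J\}}$.

*Step 1: a planted signal.* Let $\psi:X\to[-1,1]$ be determined by the first $t-1$ queries and answers. We claim that
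$$\mathbb E\sum_{x\in U}a_tq_t(x)\psi(x)=\mathbb E\,D[\psi]+O(\tau). \tag{5}$$

For $\theta\in[-1,1]$, change round $t$ so that the values $q_t(x)$ are independent with means $\theta\psi(x)$. Let $y_j=\psi(x)q_t(x)$, where $x$ is the $j$th distinct point at which $q_t$ is evaluated before the answer. Put $y_j=0$ if there is no such point. The expected error against the changed analyst is
$$\varphi(\theta)=\mathbb E\Big[a_t\prod_{j\le\ell}(1+\theta y_j)\Big]-\theta\,\mathbb E\,D[\psi].$$
By (4), $|\varphi|\le6\alpha$ on $[-1,1]$. Unevaluated values have conditional mean zero, so (5) says that $\varphi'(0)=O(\tau)$.

We use Bernstein's inequality for polynomials: if a polynomial of degree $d$ is bounded by $B$ on $[-\theta_0,\theta_0]$, its derivative at $0$ is at most $dB/\theta_0$ in absolute value. This proves (5) when $\ell\le J$.

Suppose $\ell>J$. Let $\sigma_j^{(r)}$ be the $j$th elementary symmetric polynomial in $y_1,\dots,y_r$. The $y_r$ are martingale differences bounded by $1$, and $\sigma_j^{(r)}=\sigma_j^{(r-1)}+y_r\sigma_{j-1}^{(r-1)}$. By induction, $\mathbb E(\sigma_j^{(r)})^2\le\binom rj$. So for $j\ge2$, the coefficient of $\theta^j$ in $\varphi$ is at most $(e\ell/j)^{j/2}$ in absolute value.

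For $|\theta|\le\theta_0=\frac12\sqrt{J/(e\ell)}$, the terms of degree above $J$ therefore contribute at most $2^{-J}\le\alpha$. Applying Bernstein's inequality to the remaining terms gives $|\varphi'(0)|\le7\alpha J/\theta_0=O(\tau)$.

*Step 2: a bounded fingerprint.* Define the complex score
$$\Phi_t(x)=\prod_{s\le t}\Big(1+\frac{\mathrm i\,a_sq_s(x)}{\sqrt k}\Big),\qquad\text{so that}\qquad|\Phi_t(x)|\le\sqrt e<2.$$
Conditionally on $x\notin U$, the score has mean $1$. Thus $\mathbb E\,D[\Phi_t]=1+O(\alpha)$. Applying (5) to the real and imaginary parts of $\Phi_{t-1}/2$ gives
$$\mathbb E\sum_{x\in U}\big(\Phi_t(x)-\Phi_{t-1}(x)\big)=\frac{\mathrm i+O(\tau)}{\sqrt k}.$$
Summing over $t$, and writing $u=\mathbb E|U|\le n$, we obtain
$$\mathbb E\sum_{x\in U}\Phi_k(x)=u+\mathrm i\sqrt k+O(\tau\sqrt k). \tag{6}$$

Now condition on everything the mechanism has seen by the end, and let $k_x\le k$ be the number of queries it evaluated at $x$. The other factors of $\Phi_k(x)$ are independent with mean $1$. So the conditional mean of $\Phi_k(x)$ has modulus $(1+1/k)^{k_x/2}\le1+k_x/k$. Since $\sum_xk_x\le k\ell$, the left side of (6) has modulus at most $u+\ell$. Hence
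$$\frac k{2n+\sqrt k}\le\sqrt{u^2+k}-u\le\ell+O(\tau\sqrt k)=O(\tau\sqrt k).$$
As $\tau\le\sqrt{\alpha J}$ is small, $n=\Omega(\sqrt k/\tau)$. ∎

Next we show that no amount of time improves on Theorem 6 by more than logarithmic factors.

**Theorem 10.** *Every $(\alpha,1/20)$-accurate mechanism for $k$ SCQs has $n=\Omega\big(\sqrt{k/(\alpha\log k)}\big)$.*

**Proof.** We use the information-theoretic lower bound of Steinke and Ullman (2015). There is a constant $C_0$ such that, for every $r$ and on a sufficiently large finite domain, no mechanism with $r$ samples can estimate the means of $C_0r^2$ adaptive $[0,1]$-valued queries, all to within $1/10$, with probability $9/10$.

Given $D$, let $D'$ output a dummy point with probability $1-50\alpha$. Otherwise it outputs $(x,v)$, where $x\sim D$ and $v$ is uniform in $\{1,\dots,100\}$. By Markov's inequality, $r=\lceil10^4\alpha n\rceil$ samples of $D$ suffice to generate $n$ samples of $D'$, except with probability $1/200$.

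To answer $g:X\to[0,1]$, let $q(x,v)=\mathbf 1[v\le100g(x)]$, with $q=0$ on the dummy point. Ask this SCQ $s=\Theta(\log(k)/\alpha)$ times, and divide the average answer by $50\alpha$. On the accuracy event, every $\bar a_t$ is at most $51\alpha$. By Freedman's inequality, with probability at least $0.94$, every average is within $2\alpha$ of its $D'[q]$. Each estimate then has error at most $2/50+1/100<1/10$.

It follows that $\lfloor k/s\rfloor<C_0r^2$. Since $k/s$ is large, $n=\Omega(\sqrt{k/s}/\alpha)$. ∎

## 7. Comparing with Counting Queries

Numerical answers with error $\alpha$ require $\tilde\Theta(\sqrt k/\alpha)$ samples in our range of $k$ (Steinke and Ullman, 2015; Gribelyuk et al., 2026). SCQs are therefore cheaper by a factor of about $1/\sqrt\alpha$, and rounding an $\alpha$-accurate numerical answer is not an optimal way to answer them. By Theorem 9, a constant cap removes this advantage, and recovering all of it requires a cap of $\tilde\Omega(1/\alpha)$.

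Fish et al. also estimate counting queries by averaging repeated SCQs, which lets the analyst stop at any precision. For $k$ counting queries of error $\alpha$, their construction uses $\tilde O(\sqrt k/\alpha^3)$ samples, and Blanc's uses $\tilde O(\sqrt k/\alpha^2)$. Theorem 6, with $O(\log(k)/\alpha^2)$ repetitions and Azuma's inequality, lowers the cost of this approach to $\tilde O(\sqrt k/\alpha^{3/2})$.

## References

* R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
* G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023. arXiv:2302.08661.
* M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
* N. Carlini, C. Liu, Ú. Erlingsson, J. Kos, D. Song. The secret sharer. *USENIX Security*, 2019.
* C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
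* V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
* B. Fish, L. Reyzin, B. Rubinstein. Sampling without compromising accuracy in adaptive data analysis. *ALT*, 2020. arXiv:1709.09778.
* D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
* E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
* M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
* M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.
* W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
* Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
* T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.
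* B. Woodworth, V. Feldman, S. Rosset, N. Srebro. The everlasting database: statistical validity at a fair price. *NeurIPS*, 2018.
* Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## Appendix A. Generalization of the Coin

**Proof of Lemma 2.** Let $r=\lceil m^2/K\rceil$, so that $L^2/\epsilon^2\le r\le m/2$. Let $I$ be a uniformly random subsample of $r$ points of $S$, drawn without replacement. We compare two experiments. The *real* one ignores $I$. The *modified* one gives weight $0$ to $I$ and weight $m/(m-r)$ to the rest of $S$. Primes refer to the modified experiment.

For one flip, put $\phi_a=(1-h)R(a|\cdot)\in[\eta/2,3/2]$ and $T_a=\sum_iw_i\phi_a(x_i)$. Then $P(a)=T_a/(T_0+T_1)$ and
$$T'_a-T_a=\frac{mr}{m-r}\big(S[\phi_a]-I[\phi_a]\big).$$

Call the flip *typical* if $|S[\phi_a]-I[\phi_a]|\le\sqrt{L\,S[\phi_a]/r}$ for both $a$. This is determined before its outcome. In the real experiment, the index set of $I$ is independent of the data and the outcomes. Since $L/r\le\eta/2$, Bernstein's inequality shows that w.h.p. all flips are typical. Call this event $G$.

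We have $T_a\ge mS[\phi_a]$ and $T_a\ge mP(a)/2$. So a typical flip satisfies
$$\Big|\frac{T'_a}{T_a}-1\Big|\le2\sqrt{\frac{Lr}{mT_a}}\le4\sqrt{\frac L{KP(a)}}.$$
This is small, because $P(a)\ge\eta$. The relative change in $T_0+T_1$ is $O(\sqrt{L/K})$. Hence $|P'(a)/P(a)-1|=O(\sqrt{L/(KP(a))})$, and
$$\sum_a\frac{P(a)^2}{P'(a)}=1+\sum_a\frac{(P(a)-P'(a))^2}{P'(a)}\le1+\frac{C_1L}K$$
for an absolute constant $C_1$.

Let $W$ be the likelihood ratio of the real to the modified outcomes, given the data, the weights, $I$ and the driver's coins. Multiplying the last bound over the flips gives $\mathbb E[W\mathbf 1_G]\le e^{C_1L}$ in the real experiment. By Markov's inequality, every event $B$ satisfies
$$\Pr[B]\le\Pr[G^c]+e^{-L}+e^{(C_1+1)L}\,{\Pr}'[B]. \tag{7}$$

In the modified experiment, $g$ is independent of the points of $I$. Bernstein's inequality, with failure probability $e^{-(C_1+2)L}$, gives
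$$|I[g]-D[g]|=O\big(\sqrt{L\,D[g^2]/r}+L/r\big).$$
By (7), this also holds w.h.p. in the real experiment. There the same bound holds with $S$ in place of $D$, because $I$ is an independent subsample. So for some $\kappa=O(\epsilon/\sqrt L)$, w.h.p.
$$|S[g]-D[g]|\le\kappa\big(\sqrt{S[g^2]}+\sqrt{D[g^2]}\big)+\kappa^2.$$
Applying this to $g^2$ and using $g^4\le g^2$ gives $\sqrt{D[g^2]}\le\sqrt{S[g^2]}+2\kappa$. Substituting back yields $|S[g]-D[g]|\le2\kappa\sqrt{S[g^2]}+3\kappa^2$, which proves the lemma. ∎

## Appendix B. Extrapolating from a Panel

**Proof of Proposition 4.**

*Step 1: weights zero and one.* W.h.p., each weight occurs $(1\pm\eta/30)N/|Z|$ times in the panel. Given the weights, the panel's points of weight $0$ are independent of $g$. Hoeffding's inequality gives part 1.

The outcomes depend on $S$ and on the panel's points of weight $1$ only through their union as a multiset. Given the weights, that union and $g$, the panel's share of the union is uniformly random. Hoeffding's inequality without replacement, together with $N\le m$, gives w.h.p.
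$$\big|\langle\mathbf 1[w_i=1]\,g(x_i)\rangle-S[g]\big|\le\eta/10. \tag{8}$$

*Step 2: audits bound exposure.* Fix an index $i$ in the panel. Let $P_s$ be the law of flip $s$, and put
$$V=K+\sum_s\sum_a\frac{R_s(a|x_i)}{P_s(a)}\in\Big[K,\frac{2K}\eta\Big],\qquad v_s(x)=\sum_a\frac{R_s(a|x)}{D[R_s(a|\cdot)]}\le\frac1\eta .$$
The panels have total weight at most $\eta m/2$, so $P_s(a)\ge S[R_s(a|\cdot)]/4$. Since $R_s\ge\eta\ge\epsilon^2$, Lemma 2 then gives $P_s(a)\ge D[R_s(a|\cdot)]/12$ w.h.p. By a Chernoff bound, w.h.p. every $\hat R_s(a)$ is within a factor $2$ of $D[R_s(a|\cdot)]$.

Each decision to audit is independent of the past, so w.h.p.
$$\sum_sv_s(x_i)\le\frac2\rho\sum_{s\text{ audited}}v_s(x_i)+O\Big(\frac L{\eta\rho}\Big).$$
The last term is $O(K)$. Also, $D[v_s]=2$, and w.h.p. there are at most $2\rho K$ audits. Together these facts give, w.h.p.,
$$V=O(\hat V(x_i))\qquad\text{and}\qquad D[\hat V]\le9K. \tag{9}$$

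*Step 3: the likelihood of a weight.* Let $\omega$ consist of all data points, all weights other than $w_i$, and the driver's coins, including its decisions to audit. Let $y=(y_s)$ be the sequence of outcomes. The pair $(\omega,y)$ determines $g$ and $A=A(x_i)$. Put $F(z)=\Pr[y\mid\omega,w_i=z]$. Given $(\omega,y)$, the law of $w_i$ on $Z$ is proportional to $F$.

For a candidate value $z$ of $w_i$, compute along $y$ the quantities
$$u_s=\frac{1-h_s(x_i)}{\sum_jw_j(1-h_s(x_j))}\le\frac3m,\qquad r_s=\frac{R_s(y_s|x_i)}{P_s(y_s)}\le\frac1\eta .$$
By the definition of a flip,
$$\frac{F(z+\Delta)}{F(z)}=\prod_s\frac{1+\Delta u_sr_s}{1+\Delta u_s}. \tag{10}$$
Call $z$ *calm* if, with $\sigma=1/(100AL^2)$,
$$\Big|\sum_su_s(r_s-1)\Big|\le\sigma\qquad\text{and}\qquad\sum_su_s^2(1+r_s^2)\le\sigma^2.$$

We claim that the true weight is calm w.h.p. For $z=w_i$, condition on the data, the weights and the past. Then $u_s$ is fixed, and $r_s$ has mean $1$ and second moment at most $\sum_aR_s(a|x_i)/P_s(a)$. Apply the martingale bounds, with a union bound over dyadic ranges of $V$. Since $V\ge K\ge L/\eta^2$, w.h.p.
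$$\Big|\sum_su_s(r_s-1)\Big|=O\Big(\frac{\sqrt{LV}}m\Big),\qquad\sum_su_s^2(1+r_s^2)=O\Big(\frac V{m^2}\Big).$$
If $A>1$, then (9) and the definition of $A$ give $\sqrt{LV}/m=O(1/(AL^{5/2}))$. If $A=1$, the same bound follows from $V\le2K/\eta$ and (1). This proves the claim.

*Step 4: interpolation.* Define
$$\chi_i(z)=g(x_i)\big(c_A(z)-\mathbf 1[z=1]+\mathbf 1[z=0]\big),\qquad\chi'_i(z)=|c_A(z)|-\frac{8e^2}A\mathbf 1[z=0].$$
Both functions are bounded by absolute constants and vanish outside $Z_A=Z\cap[0,AL^2]$. Also $\sum_z|\chi_i(z)|\le10$. We distinguish two cases for $(\omega,y)$.

Suppose first that some $z\in Z_A$ is calm. For complex $|\Delta|\le20AL^2$, all the numbers $\Delta u_s$ and $\Delta u_sr_s$ have modulus at most $1/5$. Using $|\log(1+v)-v|\le|v|^2$, we see that (10) is analytic on this disc and that its logarithm has modulus at most $1$.

In particular, the values of $F$ on $Z_A$ are within a factor $e^2$ of one another. Lemma 3 then gives $\mathbb E[\chi'_i(w_i)\mid\omega,y]\le0$. By Cauchy's estimates, $F$ is within $20^{-L}F(z)$ on $Z_A$ of its degree-$L$ Taylor polynomial at $z$. By Lemma 3, $\chi_i$ annihilates that polynomial. Hence $|\mathbb E[\chi_i(w_i)\mid\omega,y]|\le10\cdot20^{-L}$.

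Suppose instead that no element of $Z_A$ is calm. Then $\chi_i(w_i)$ and $\chi'_i(w_i)$ vanish whenever the true weight is calm.

In both cases, $|\mathbb E[\chi_i(w_i)\mid\omega,y]|$ and $\mathbb E[\chi'_i(w_i)\mid\omega,y]$ are at most
$$\delta_i=10\cdot20^{-L}+10\Pr[w_i\text{ is not calm}\mid\omega,y].$$
By Step 3, $\mathbb E\delta_i\le(kL)^{O(1)}e^{-\Omega(L)}$.

*Step 5: summing over the panel.* Reveal the data, the weights outside the panel, the driver's coins and $y$. Then reveal $w_1,\dots,w_N$ in order. Everything known just before $w_i$ is revealed is contained in the pair $(\omega,y)$ of Step 3. So at that moment, the absolute conditional mean of $\chi_i(w_i)$ and the conditional mean of $\chi'_i(w_i)$ are both at most the conditional mean of $\delta_i$.

Apply Markov's inequality to the sum of these conditional means, and Azuma's inequality to the centered terms. Since $N\eta^2/|Z|^2\ge L$, w.h.p.
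$$|\langle\chi_i(w_i)\rangle|\le\eta/10\qquad\text{and}\qquad\langle\chi'_i(w_i)\rangle\le\eta/10.$$
The first bound, part 1 and (8) give part 2. The second bound and part 1, applied to the function $1/A(\cdot)$, give
$$\langle|c_{A(x_i)}(w_i)|\rangle\le8e^2D[1/A]+O(\eta).$$
Finally, $1/A(x)\le2L^3\hat V(x)^{1/2}/m$. By Jensen's inequality and (9), $D[1/A]\le6L^3\sqrt K/m\le6L^2\epsilon$. Since $\eta\le\epsilon$, part 3 follows. ∎
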